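\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Global convergence rates and exponential traps for conditional Wasserstein GANs trained in function space with a fully Lipschitz critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional Wasserstein GAN with full gradient penalty compares joint distributions of the inferred vector and the measurement, while its generator can move only the former. It is therefore unclear whether training can reach the posterior. We study this question in function space, for the population loss with an exact Lipschitz constraint, a bounded prior and forward map, and Gaussian noise. If the prior, or every posterior, satisfies a Poincar\'e inequality, we bound the loss by a fixed power of the gradient available to the generator. Hence noise-free proximal training converges from every initialization, and evaluating the generator at perturbed measurements recovers the posterior. The training time needed for a given mean posterior error is polynomial in the inverse error and the measurement dimension, and has no explicit dependence on the dimension of the inferred vector. It is exponential in the squared signal-to-noise ratio, which is unavoidable even for log-concave posteriors. Magnifying the measurement removes both this factor and the Poincar\'e assumption, on average over the iterates. For smooth positive posteriors on a torus we also treat explicit noisy steps with nearly optimal critics. With small noise, and steps and critic errors that tend to zero, these converge in total variation at every unperturbed measurement. The same statement is false for the partial gradient penalty.
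\end{abstract}

\section{Introduction}

In many Bayesian inverse problems the prior is known through samples and the forward map through a simulator. The posterior density cannot then be evaluated, but pairs consisting of an inferred vector $x$ and a measurement $y$ are easy to produce. Conditional Wasserstein GANs (cWGANs) use such pairs to train a generator whose output, for a given $y$, should follow the posterior.

Building on \cite{wgan,gp}, Adler and \"Oktem \cite{adler} required the critic to be 1-Lipschitz in $x$ (Partial-GP). Ray, Murgoitio-Esandi, Dasgupta and Oberai \cite{ray} required it to be 1-Lipschitz in $(x,y)$ (Full-GP), so that the loss is the Wasserstein distance between joint distributions. They also proposed evaluating the generator at a Gaussian perturbation of the measurement. Their goal was convergence to the posterior for every measurement. Their analysis assumes that the loss tends to zero, and then passes from joint to conditional distributions.

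The second step has received much attention. A small joint distance does not by itself control the conditionals \cite{chemseddine,martino}; see also Section~\ref{sec:compare}. It does so after smoothing, or when both distributions are regular \cite{blanchet,acciaio}, and a small mean conditional error gives pointwise bounds for Lipschitz generators \cite{altekruger}. All these results start from a generator that is already well trained.

This work concerns the first step. The critic indicates a direction of improvement in $(x,y)$, and the generator can follow only its $x$ component. If the optimal transport runs in the $y$ direction, the generator receives no gradient although the loss is positive. This obstruction is absent from unconditional flows, for which convergence results include \cite{ttc,boufadene,ccc}. Flows with a frozen measurement were proposed for the sliced Wasserstein and energy distances in \cite{du,hagemann}, where convergence was observed numerically. If noise is added, the mean-field Langevin theory of \cite{chizat,nitanda} applies to smooth convex losses, with a time bound that is exponential in the inverse temperature. We know of no published global convergence rate for the Full-GP loss.

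We consider bounded priors and forward maps with Gaussian measurement noise. As in the analysis of \cite{ray}, we use the population loss and impose the Lipschitz constraint exactly. The generator is updated in function space. The results are as follows.
\begin{enumerate}
\item Under a Poincar\'e inequality for the prior or for the posteriors, the loss is bounded by a fixed power of the generator's gradient (Theorem~\ref{thm:dominance}). The exponent does not depend on the dimensions, and the forward map need only be measurable.
\item Under the same assumption, proximal training without added noise converges from every initialization, and the evaluation rule of \cite{ray} recovers the posterior at every measurement (Theorem~\ref{thm:main}). For the mean error, the training time is polynomial apart from a factor exponential in the squared signal-to-noise ratio.
\item That factor is necessary when only the posteriors are assumed to satisfy a Poincar\'e inequality, and the assumption cannot be dropped (Theorem~\ref{thm:trap}). Both obstacles disappear, on average over the iterates, if the measurement is magnified before it is given to the critic (Theorem~\ref{thm:magnify}).
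\item For smooth positive posteriors on a torus, explicit noisy steps with nearly optimal critics need no perturbation at evaluation. We bound their mean total variation error under a posterior Poincar\'e inequality (Theorem~\ref{thm:noisy}). With small noise and vanishing steps and critic errors, they converge at every measurement (Theorem~\ref{thm:every}), which can fail for Partial-GP.
\end{enumerate}

Section 2 describes the model, and Section 3 the training and evaluation rules. Section 4 contains the convergence analysis. Section 5 gives examples of slow training, and Section 6 concludes.

\section{Background}

\subsection{Problem setup}

The inferred vector $X$ takes values in a compact convex set $\Omega\subset\R^{N_X}$ of diameter $R$. The measurement is
\[
Y=S+\tau\Xi\in\R^{N_Y},
\]
where $\Xi$ is standard Gaussian and independent of $(X,S)$, and $S$ takes values in a set of diameter $B$. Usually $S=\mathcal F(X)$ for a forward map $\mathcal F$, but any joint law of $(X,S)$ is allowed.

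Let $\mu$ be the law of $(X,Y)$, let $p$ denote the law and the density of $Y$, and let $\gamma_\tau$ be the density of $\tau\Xi$. Put $w(s,y)=\gamma_\tau(y-s)/p(y)$. The posterior is defined for every $y$ by $\mu_y(E)=\E[1_E(X)w(S,y)]$. We write $\mu(f)=\int f\,d\mu$, use $\xi$ for an independent standard Gaussian vector, and set
\[
\kappa=B/\tau^2,\qquad Q_0=\exp\big(4B\min(B,R)/\tau^2\big),\qquad \pi=\mathrm{law}(X,S)\otimes p .
\]

\begin{lemma}\label{lem:gauss}
The following statements hold.
\begin{enumerate}
\item[(a)] $\mu_{y'}\le e^{\kappa|y-y'|}\mu_y$, and hence $\TV(\mu_y,\mu_{y'})\le\kappa|y-y'|$.
\item[(b)] $\pi(w^k)\le\exp(k(k-1)B^2/2\tau^2)$ for real $k\notin(0,1)$.
\item[(c)] Let $Y,Y'$ both have law $p$, and let $\tilde X$ have law $\mu_y$ given $(Y,Y')=(y,y')$. Then
$\Prob\big((\tilde X,Y')\in E,\ |Y-Y'|\le4R\big)\le Q_0\,\mu(E)^{1/2}$ for every Borel set $E$.
\item[(d)] Let $X,\tilde X$ be independent posterior samples given $Y$, and let $\Psi(y)=\Psi(X,\tilde X,y)$ be 1-Lipschitz in $y$. Then
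$\E[\Psi(Y+v)+\Psi(Y-v)-2\Psi(Y)]\ge-3|v|^2/\tau$ for every $v\in\R^{N_Y}$.
\end{enumerate}
\end{lemma}

\begin{proof}
As a function of $s$, $\log w(s,y')-\log w(s,y)$ has oscillation at most $\kappa|y-y'|$. This gives (a). For (b), Jensen's inequality gives $p(y)^{1-k}\le\E\gamma_\tau(y-S)^{1-k}$, and the remaining Gaussian integral is explicit.

By (a), the probability in (c) is at most $e^{4\kappa R}\mu(E)$. It is also at most $\E[1_E(X^\circ,Y')w(S^\circ,Y)]$, where $(X^\circ,S^\circ)$ is a copy of $(X,S)$ independent of $(Y,Y')$. Multiply and divide by $w(S^\circ,Y')^{1/2}$. H\"older's inequality and (b) give the bound
\[
\mu(E)^{1/2}\pi(w^4)^{1/4}\pi(w^{-2})^{1/4}\le e^{9B^2/4\tau^2}\mu(E)^{1/2}.
\]

For (d), sample $S$ and $\tilde S$ along with $X$ and $\tilde X$. The joint density in $y$ is $\gamma_\tau(y-s)\gamma_\tau(y-\tilde s)/p(y)$, whose logarithmic gradient is $-(\Xi+\tilde\Xi-\E[\Xi|Y])/\tau$. A shift of $y$ by $v$ therefore changes the joint law by at most $3|v|/\tau$ in $L^1$. The expectation in (d) equals $\int_0^1\E\,v\cdot[\nabla\Psi(Y+tv)-\nabla\Psi(Y-tv)]\,dt$, and the claim follows.
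\end{proof}

\subsection{Conditional GANs}

A generator is a measurable map $g(z,y)\in\Omega$. With a latent variable $Z$ independent of $Y$, let $\nu_y$ be the law of $g(Z,y)$. Let $\nu$ be the law of $(G,Y)$, where $G=g(Z,Y)$. A \emph{critic} is a function $d$ on $\R^{N_X}\times\R^{N_Y}$ that is 1-Lipschitz for the Euclidean norm. The Full-GP loss is
\[
W(\nu)=\sup_d\,[\mu(d)-\nu(d)]=W_1(\mu,\nu).
\]
Since $\mu$ and $\nu$ have the same $y$ marginal, $W(\nu)\le R$. A critic is \emph{$\varepsilon$-optimal} if it attains the supremum to within $\varepsilon$. The rate at which the generator can raise the critic is the ascending slope
\[
|\nabla_x^+d|(x,y)=\limsup_{v\to0}\frac{(d(x+v,y)-d(x,y))_+}{|v|}.
\]
This equals $|\nabla_xd|$ wherever $d$ is differentiable in $x$.

\section{The Full-GP cWGAN in function space}

\subsection{Training}

We use the proximal discretization of gradient descent \cite{jko}, with the measurement held fixed. For $(G,Y')\sim\nu$ and a step size $\eta>0$, let
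\begin{equation}\label{eq:J}
J_\eta(\nu)=\inf_{G^+}\Big\{W\big(\mathrm{law}(G^+,Y')\big)+\frac{\E|G^+-G|^2}{2\eta}\Big\}.
\end{equation}
Here $G^+\in\Omega$ is any function of $(G,Y')$ and a fresh uniform latent variable. \emph{Proximal training with tolerance $\varepsilon$} starts from an arbitrary generator $G_0$ and takes for $G_{k+1}$ any update that attains $J_\eta(\nu_k)$ to within $\eta\varepsilon$. We write $W_k=W(\nu_k)$ and call $T=K\eta$ the training time of $K$ steps. Our estimates are uniform as $\eta\to0$.

The next lemma shows that an exact step is the implicit update $G^+=G+\eta\nabla_xd(G^+,Y')$ for an optimal critic $d$, wherever that gradient exists.

\begin{lemma}\label{lem:prox}
The infimum in \eqref{eq:J} is attained. Let $G^+$ be a minimizer, let $\nu^+$ be the law of $P'=(G^+,Y')$, and couple $P'$ optimally with $P=(X,Y)\sim\mu$. Then $a=(G^+-G)/\eta$ satisfies
\begin{equation}\label{eq:velocity}
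|a|\le1,\qquad X-G^+=|P-P'|\,a .
\end{equation}
There is an optimal critic $d$ for $\nu^+$ such that $G^+$ almost surely maximizes $z\mapsto d(z,Y')-|z-G|^2/2\eta$. In particular, $|\nabla_x^+d|(P')\le|a|$.
\end{lemma}

\begin{proof}
Define
\[
c\big((x,y),(g,y')\big)=\min_{z\in\R^{N_X}}\Big\{|(x,y)-(z,y')|+\frac{|z-g|^2}{2\eta}\Big\}.
\]
The minimizing $z$ is unique and lies between $g$ and $x$. By gluing couplings, $J_\eta(\nu)$ is the optimal transport cost between $\mu$ and $\nu$ for $c$. The minimizers of \eqref{eq:J} correspond to optimal plans, with $G^+$ equal to the minimizing $z$. This proves existence, and \eqref{eq:velocity} is the first-order condition for $z$.

The cost is nonnegative, continuous and bounded by a sum of integrable functions of its two arguments. Kantorovich duality \cite[Theorem 5.10]{villani} thus provides a function $d=\inf_q[\psi(q)+c(\cdot,q)]$ such that, under every optimal plan, $P$ maximizes $d-c(\cdot,(G,Y'))$. Since $c$ is 1-Lipschitz in its first argument, $d$ is a critic. For every $z$,
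\[
d(z,Y')-\frac{|z-G|^2}{2\eta}\le d(P)-|P-P'|-\frac{|G^+-G|^2}{2\eta}\le d(P')-\frac{|G^+-G|^2}{2\eta}.
\]
This is the maximizing property. Taking $z=G^+$ gives $d(P)-d(P')=|P-P'|$, so $d$ is optimal for $\nu^+$.
\end{proof}

Apply the lemma to $\nu_k$ with the step $\eta/2$. Call the resulting law $\nu_k^+$, and put $\delta_k^2=\E|a|^2\le1$. Comparison with the zero update gives $W(\nu_k^+)+\eta\delta_k^2/4\le W_k$. Using this half step as a competitor in $J_\eta(\nu_k)$, we obtain
\begin{equation}\label{eq:descent}
W_{k+1}\le W_k-\eta\delta_k^2/8+\eta\varepsilon .
\end{equation}

\subsection{Evaluation}

The rule of \cite{ray} evaluates the generator at $y+\sigma\xi$. Its output has law $\nu_y^\sigma=\E\,\nu_{y+\sigma\xi}$, and its mean posterior error is
\[
\err_\sigma(\nu)=\int W_1(\nu_y^\sigma,\mu_y)\,p(y)\,dy .
\]
The first estimate below is a smoothing inequality in the spirit of \cite{blanchet}. The second uses Gaussian test functions, as in \cite{ray}.

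\begin{lemma}\label{lem:eval}
For $\sigma>0$ and any coupling of $(X,Y)\sim\mu$ with $(X',Y')\sim\nu$,
\begin{equation}\label{eq:eval}
\err_\sigma(\nu)\le\E|X-X'|+\frac R\sigma\,\E|Y-Y'|+\frac{R\sigma\sqrt{N_Y}}{\tau}.
\end{equation}
If $\sigma\le\min(1,\tau/2)$, then $W_1(\nu^\sigma_{\hat y},\mu_{\hat y})\le C(\hat y)\big(\sigma+\sigma^{-N_Y-1}W(\nu)\big)$ for every $\hat y$. The function $C(\hat y)$ is locally bounded and depends only on the inverse problem.
\end{lemma}

\begin{proof}
By duality, $\err_\sigma(\nu)$ is the supremum of $\E\,\nu_{Y+\sigma\xi}(q(\cdot,Y))-\mu(q)$ over measurable $q$ that are 1-Lipschitz in $x$ with values in $[0,R]$. A shift of $y$ by $v$ changes $\mu$, and hence $p$, by at most $|v|/2\tau$ in total variation. Therefore the laws of $(Y,Y+\sigma\xi)$ and $(Y+\sigma\xi,Y)$ differ by at most $\sigma\sqrt{N_Y}/2\tau$, and so do those of $(X,Y)$ and $(X,Y+\sigma\xi)$. Up to the last term of \eqref{eq:eval}, our quantity thus equals $\nu(q^\sigma)-\mu(q^\sigma)$, where $q^\sigma(x,y)=\E q(x,y+\sigma\xi)$. This function is 1-Lipschitz in $x$ and $(R/\sigma)$-Lipschitz in $y$, which proves \eqref{eq:eval}.

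For the second claim, test $\mu-\nu$ against $q(x)\gamma_\sigma(y-\hat y)/p(y)$, with $q$ as above. We have $1/p(y)\le C(\hat y)e^{|y-\hat y|^2/\tau^2}$ and $|\nabla\log p(y)|\le C(\hat y)(1+|y-\hat y|)$. The test function thus has Lipschitz constant at most $C(\hat y)\sigma^{-N_Y-1}$. Finally, $W_1(\E\mu_{\hat y+\sigma\xi},\mu_{\hat y})\le R\kappa\sigma\sqrt{N_Y}$ by Lemma~\ref{lem:gauss}(a).
\end{proof}

\section{Convergence analysis of the cWGAN with Full-GP}

The main results of this section are Theorems~\ref{thm:dominance} and~\ref{thm:main}. They rest on one assumption, which measures how well the plausible values of $X$ are connected.

\begin{assumption}[Poincar\'e inequality]\label{ass:P}
The inequality $\mathrm{Var}_m(f)\le C_P\,m(|\nabla^+f|^2)$ holds for all Lipschitz $f$, either
\begin{enumerate}
\item[(a)] for every posterior $m=\mu_y$, in which case we put $Q=Q_0$; or
\item[(b)] for the prior $m=\mathrm{law}(X)$, in which case we put $Q=\exp(4B^2/\tau^2)$.
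\end{enumerate}
\end{assumption}

If $m$ has a density on $\R^{N_X}$ or on a smooth submanifold, the usual Poincar\'e inequality implies this one. A log-concave measure on $\Omega$ has $C_P\le R^2/\pi^2$ \cite{ferone}. Thus a log-concave prior satisfies (b) for any bounded forward map, and (a) for a linear one. Put
\[
A=2+N_Y+R+\tau^{-1}+\kappa+C_P+Q .
\]
We write $u\lesssim v$ if $u\le CA^Cv$ for an absolute constant $C$. Note that $N_X$ does not appear in $A$.

\subsection{The loss is controlled by the generator's gradient}

The key lemma says that two measures with the same $y$ marginal cannot be far apart if their optimal transport runs almost entirely in the $y$ direction and the critic hardly depends on $x$. The difficulty is that the last property is known only under $\mu$, whereas $\nu$ may be singular with respect to $\mu$. We overcome it by comparing two transport rays that start from the same measurement.

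For an optimal coupling of $P=(X,Y)\sim\mu$ and $P'=(X',Y')\sim\nu$, write
\[
P'=P+rU,\qquad r=|P-P'|,\qquad U=(U^x,U^y),
\]
with $U=0$ if $r=0$. For a critic $d$, let $\bar d(y)=\mu_y(d(\cdot,y))$ and $e=r-d(P)+d(P')\ge0$.

\begin{lemma}\label{lem:key}
Suppose that $d$ is $\theta$-optimal for $\nu$, that $\mu(|d-\bar d|)\le\theta$, and that $\E[(r\wedge1)|U^x|]\le\theta$. Then $W(\nu)\lesssim\theta^{1/5}$.
\end{lemma}

\begin{proof}
We may assume $0<\theta<1$. Put $\lambda=\theta^{1/5}$ and $f=d-\bar d$. We have $\E e\le\theta$, and $|f|\le R$ on $\Omega\times\R^{N_Y}$. By Lemma~\ref{lem:gauss}(a), $\bar d$ is $(1+\kappa R)$-Lipschitz. Given $Y$, draw a conditionally independent copy $(\tilde P,\tilde P')$ of $(P,P')$, so that $\tilde P=(\tilde X,Y)$. Tildes refer to this copy. Let $\mathcal L=\{r\ge\lambda,\ \tilde r\ge\lambda\}$.

\emph{Step 1: long rays from the same measurement are nearly parallel.} Let
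\[
\Phi(x,y)=\inf_q\Big\{d(q)+\frac{|(x,y)-q|^2}{2\lambda}\Big\},\qquad
\Psi(y)=\min\{\Phi(X,y),\Phi(\tilde X,y)\}.
\]
Then $\Phi\ge d-\lambda/2$, the function $\Psi$ is 1-Lipschitz, and $\Psi(y)-|y|^2/2\lambda$ is concave. Hence the second difference $\Delta_v=\Psi(Y+v)+\Psi(Y-v)-2\Psi(Y)$ is always at most $|v|^2/\lambda$.

For $0\le t\le r$, the Lipschitz bound between $P+tU$ and $P'$ gives
\begin{equation}\label{eq:ray}
d(P+tU)\le d(P)+e-t .
\end{equation}
On $\mathcal L$ we may choose $q=P+\lambda U$, which yields
\[
\Phi(X,Y+v)\le d(P)-\frac\lambda2+e-U^y\cdot v+\frac{|v|^2}{2\lambda}.
\]
Add the corresponding bound for $\Phi(\tilde X,Y-v)$, and use $\Psi(Y)\ge\min\{d(P),d(\tilde P)\}-\lambda/2$. Since $\Delta_v=\Delta_{-v}$, we find on $\mathcal L$ that
\[
\Delta_v\le e+\tilde e+|f(P)-f(\tilde P)|-|(U^y-\tilde U^y)\cdot v|+|v|^2/\lambda .
\]
Lemma~\ref{lem:gauss}(d) now gives
\[
\E\big[|(U^y-\tilde U^y)\cdot v|;\mathcal L\big]\le4\theta+|v|^2(1/\lambda+3/\tau).
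\]
Average this over $v=\sqrt{\theta\lambda}\,\xi$. Since also $\E[|\tilde U^x|;\mathcal L]\le\theta/\lambda\le1$, the quantity $\Gamma=|\tilde U-(0,U^y)|$ satisfies
\begin{equation}\label{eq:parallel}
\E[\Gamma;\mathcal L]\lesssim\sqrt{\theta/\lambda}.
\end{equation}

\emph{Step 2: $\bar d$ decreases along most long rays.} Let
\[
\mathcal B=\{\lambda\le r\le4R,\ \ \bar d(Y)-\bar d(Y')<r/2\}.
\]
By symmetry and conditional independence,
\[
\Prob(\mathcal B,\ \tilde r\ge r)\ge\tfrac12\Prob(\mathcal B\cap\tilde{\mathcal B})\ge\tfrac12\Prob(\mathcal B)^2 .
\]
On the event $\mathcal B\cap\{\tilde r\ge r\}\subset\mathcal L$, the point $(\tilde X,Y')$ is within $r\Gamma$ of the point $\tilde P+r\tilde U$ on the second ray. Applying \eqref{eq:ray} to that ray gives $d(\tilde X,Y')\le d(\tilde P)+\tilde e-r+r\Gamma$. Hence
\[
f(\tilde X,Y')<f(\tilde P)+\tilde e-r(1/2-\Gamma).
\]
At least one of the following must therefore hold:
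\[
\Gamma\ge1/4,\qquad |f(\tilde P)|+\tilde e\ge\lambda/8,\qquad |f(\tilde X,Y')|\ge\lambda/8 .
\]
We bound the first case by \eqref{eq:parallel} and the second by Markov's inequality. For the third we use Lemma~\ref{lem:gauss}(c) and $\mu(|f|\ge\lambda/8)\le8\theta/\lambda$. Together these give $\Prob(\mathcal B)^2\lesssim\sqrt{\theta/\lambda}=\lambda^2$.

\emph{Step 3: the common marginal.} If $r>4R$, then $\bar d(Y)-\bar d(Y')\ge r-e-2R\ge r/2-e$. On $\{r<\lambda\}\cup\mathcal B$ we use the Lipschitz bound for $\bar d$. In all cases,
\[
\bar d(Y)-\bar d(Y')\ge r/2-e-(2+\kappa R)(\lambda+4R\,1_{\mathcal B}).
\]
The left side has mean zero, because $Y$ and $Y'$ have the same law. Thus $W(\nu)=\E r\lesssim\lambda$.
\end{proof}

\begin{theorem}[Gradient dominance]\label{thm:dominance}
Let Assumption~\ref{ass:P} hold. For every generator and every critic $d$ that is optimal for it,
\[
W(\nu)\lesssim\big\|\,|\nabla_x^+d|\,\big\|_{L^2(\nu)}^{1/10}.
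\]
In particular, if this slope vanishes, then $\nu_y=\mu_y$ for almost every $y$.
\end{theorem}

\begin{proof}
Let $\delta\le1$ be the norm on the right, and write $s=|\nabla_x^+d|$. Optimality gives $d(P)-d(P')=r$ almost surely. For a shift $v$ in the $x$ variable, the Lipschitz bound then gives
\[
d(P+v)-d(P)\le d(P'+v)-d(P'),\qquad r-|rU+v|\le d(P'+v)-d(P').
\]
Letting $v\to0$ shows that $s(P)\le s(P')$ and $|U^x|\le s(P')$. Hence $\mu(s^2)\le\delta^2$ and $\E|U^x|\le\delta$.

In case (a) of the assumption, $\mu(|d-\bar d|)\le\sqrt{C_P}\,\delta$. In case (b), let $d_0(y)$ be the prior mean of $d(\cdot,y)$. The law of $(X,S,Y)$ is $w\pi$, so Lemma~\ref{lem:gauss}(b) gives $\pi(s^2)\le\mu(s^4)^{1/2}\pi(w^{-1})^{1/2}\lesssim\delta$. Therefore
\[
\mu(|d-\bar d|)\le2\mu(|d-d_0|)\le2\pi(w^2)^{1/2}\big(C_P\,\pi(s^2)\big)^{1/2}\lesssim\delta^{1/2}.
\]
In both cases Lemma~\ref{lem:key} applies with $\theta\lesssim\delta^{1/2}$.
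\end{proof}

\subsection{Training without added noise}

\begin{theorem}[Global convergence]\label{thm:main}
Let Assumption~\ref{ass:P} hold. Run proximal training from any generator, with $\eta\le1$ and $\varepsilon\le1$, and put $\rho=\varepsilon+1/T$. Then
\[
W(\nu_K)\lesssim\rho^{1/20},\qquad \err_\sigma(\nu_K)\lesssim\rho^{1/40}\quad\text{for }\sigma=\rho^{1/40}.
\]
If instead $\sigma=\rho^{1/(20(N_Y+2))}\le\min(1,\tau/2)$, then for every measurement $\hat y$,
\[
W_1\big((\nu_K)^\sigma_{\hat y},\mu_{\hat y}\big)\le C(\hat y)\,\sigma,
\]
where $C(\hat y)$ is locally bounded and depends only on the inverse problem.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:prox} and Theorem~\ref{thm:dominance} give $W_k\le W(\nu_k^+)+\eta\delta_k/2\lesssim\delta_k^{1/10}$. By \eqref{eq:descent}, there is $\Lambda\lesssim1$ such that
\[
W_{k+1}\le W_k-\eta W_k^{20}/\Lambda+\eta\varepsilon .
\]
Let $W_*^{20}=2\Lambda(\varepsilon+R/T)$. Whenever $W_k\ge W_*$, the loss falls by at least $2R/K$. Since $W_0\le R$, some $k<K$ has $W_k<W_*$. From then on the loss stays below $W_*+\eta\varepsilon$. This proves the first bound, and Lemma~\ref{lem:eval} gives the others.
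\end{proof}

Now suppose that the critic receives $Ly$ in place of $y$, for some $L\ge1$. This replaces $(B,\tau)$ by $(LB,L\tau)$, so that $Q_0\le e^4$ once $L\ge\kappa R$. Large weights on the conditioning variable are a known way of approximating conditional transport \cite{carlier,chemseddine}. Combined with perturbed evaluation, they also make Assumption~\ref{ass:P} unnecessary.

\begin{theorem}[Magnified measurements]\label{thm:magnify}
For any inverse problem as in Section 2.1, run proximal training from any generator, with $\eta\le R$ and critics that are 1-Lipschitz in $(x,Ly)$. Then, for all $\sigma>0$,
\[
\frac1K\sum_{k<K}\frac{\err_\sigma(\nu_k)}R\le3\Big(\frac RT+\varepsilon\Big)^{1/3}+\frac R{L\sigma}+\frac{\sigma\sqrt{N_Y}}\tau .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:descent}, the average of $\delta_k^2$ is at most $8(R/T+\varepsilon)$. Consider the half step from $G_k$, and let $r=|P-P'|$ in the magnified norm. Then $L\,\E|Y-Y'|\le\E r\le R$. By \eqref{eq:velocity} and H\"older's inequality,
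\[
\E|X-G^+|\le R^{1/3}\,\E(r|a|)^{2/3}\le R\delta_k^{2/3}.
\]
Thus $\E|X-G_k|\le R\delta_k^{2/3}+\eta\delta_k/2\le\frac32R\delta_k^{2/3}$. Insert these bounds in \eqref{eq:eval} and average over $k$.
\end{proof}

\subsection{Explicit steps with inexact critics}

We next show that a little noise during training allows explicit steps, arbitrary nearly optimal critics, and evaluation with $\sigma=0$. In this subsection $\Omega=(\R/\ell\mathbb Z)^{N_X}$ is a torus of diameter $R$, and $\nabla$ and $\Delta$ act on $x$. Lemmas~\ref{lem:gauss} and~\ref{lem:key} hold unchanged, with segments read as minimizing geodesics. The update is
\begin{equation}\label{eq:noisy}
G_{k+1}=G_k+\eta b_k+\sqrt{2\beta\eta}\,\xi_k,\qquad b_k=\nabla d_k(G_k,Y),
\end{equation}
where $d_k$ is any $C^1$ critic that is $\varepsilon$-optimal for $\nu_k$, and $0<\beta\le1$.

\begin{assumption}[Smooth posteriors]\label{ass:smooth}
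We have $\mu_y=e^{-V(x,y)}dx$, where $\nabla V$ and $\nabla^2V$ are bounded and Lipschitz in $(x,y)$. We enlarge $A$ to exceed these bounds, these Lipschitz constants, and $N_X$.
\end{assumption}

Any problem on the torus satisfies this assumption once an independent Gaussian blur is added to $X$. The update \eqref{eq:noisy} does not use $V$. The next proof shows that the critics, averaged over a short time, supply the drift $-\beta\nabla V$ of the Langevin sampler for the posterior. Its comparison with the heat flow is related to the flow interchange method \cite{mms}.

\begin{theorem}\label{thm:noisy}
Let Assumptions~\ref{ass:P}(a) and~\ref{ass:smooth} hold, and put $\rho=\eta+\varepsilon+1/T$. There are absolute constants $c,C>0$ such that, from any initialization,
\[
\frac1K\sum_{k<K}\int\TV\big((\nu_k)_y,\mu_y\big)\,p(y)\,dy\lesssim\beta^{1/20}+\beta^{-C}\rho^c .
\]
\end{theorem}

\begin{proof}
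The integral equals $\TV(\nu_k,\mu)$. We may assume that $\rho$ is smaller than an absolute constant. Write $\omega$ for any quantity of size at most $C(A/\beta)^C\rho^c$, with absolute constants that may change from line to line. Put $n=\lceil\rho^{1/2}/\eta\rceil$, $h=n\eta$ and $s=\rho^{1/8}$. Let $\av\cdot$ be the average over $j$ with $2\le j\eta\le T-2h$. Shifting $j$ by at most $n$ changes the average of a sequence by at most $2h/T$ times its oscillation. Let $H_t\varphi(x,y)=\E\varphi(x+t\xi,y)$ and $\mathcal P_t=H_{\sqrt{2\beta t}}$.

Since $|b_k|\le1$, the chain rule for relative entropy and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
\TV\big(\mathrm{law}(G_{j+i}\mid Y,G_0,\dots,G_j),\ \mathcal P_{i\eta}(G_j,\cdot)\big)\le\sqrt{i\eta/\beta}.
\end{equation}
Use this with $i\eta$ between $|v|$ and $|v|+\eta$ when $|v|\le1$. For $j\eta\ge2$, and trivially also when $|v|>1$, we get
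\begin{equation}\label{eq:shift}
\TV(\nu_j,\ \nu_j\text{ shifted by }v\text{ in }x)\le3\sqrt{(|v|+\eta)/\beta}.
\end{equation}
For $i\le n$ it follows that $\TV(\nu_{j+i},\nu_j)=\omega$. Also $\E|G_{j+i}-G_j|\lesssim\sqrt h$. Define
\[
m_j=\frac1n\sum_{i<n}b_{j+i},\quad D_j=\frac1n\sum_{i<n}d_{j+i},\quad a_j=\nabla H_sD_j,\quad \alpha_j^2=\nu_j(|a_j|^2).
\]
The critic $D_j$ is $\varepsilon'$-optimal for $\nu_j$, with $\varepsilon'\lesssim\sqrt h\lesssim s^2$.

\emph{Step 1: an energy inequality.} Let $i<n$ and $\varphi=d_{j+i}$. Telescoping gives
\[
\nu_{j+i}(\varphi)-\nu_j(\mathcal P_{i\eta}\varphi)=\sum_{l<i}\E\big[\mathcal P_{(i-l)\eta}\varphi(G_{j+l}+\eta b_{j+l},Y)-\mathcal P_{(i-l)\eta}\varphi(G_{j+l},Y)\big].
\]
Expand each term, using $\|\nabla^2\mathcal P_t\varphi\|\le(\beta t)^{-1/2}$, and apply \eqref{eq:pinsker} to $\nabla\varphi$. The sum becomes $\eta\sum_{l<i}\E\,b_{j+l}\cdot b_{j+i}+h\omega$. Integration by parts and the smoothness of $V$ give
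\[
\mu(\varphi-\mathcal P_{i\eta}\varphi)=-\beta i\eta\,\mu(\nabla\varphi\cdot\nabla V)+h\omega .
\]
Now $\varphi$ is $\varepsilon$-optimal for $\nu_{j+i}$, the function $\mathcal P_{i\eta}\varphi$ is a critic, and $\varepsilon\le h^2$. Hence
\[
W_{j+i}-W_j\le-\beta i\eta\,\mu(\nabla d_{j+i}\cdot\nabla V)-\eta\sum_{l<i}\E\,b_{j+l}\cdot b_{j+i}+h\omega .
\]
Sum over $i<n$ and average over $j$. The double sum is at least $(n^2\E|m_j|^2-n)/2$. Dividing by $n^2\eta/2$, we get
\[
\av{\E|m_j|^2}\le-\beta\av{\mu(\nabla D_j\cdot\nabla V)}+\omega .
\]
The field $H_sa_j$ is bounded by 1 and is $(1/s)$-Lipschitz in $x$. By \eqref{eq:shift} and the two estimates after it,
\[
\E[m_j\cdot H_sa_j(G_j,Y)]=\nu_j(\nabla D_j\cdot H_sa_j)+\omega=\alpha_j^2+\omega,\qquad \nu_j(|H_sa_j|^2)\le\alpha_j^2+\omega .
\]
Thus $\alpha_j^2\le\E|m_j|^2+\omega$. Moving $H_s$ onto the smooth field $e^{-V}\nabla V$ gives
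\begin{equation}\label{eq:energy}
\av{\alpha_j^2}\le-\beta\av{\mu(a_j\cdot\nabla V)}+\omega .
\end{equation}

\emph{Step 2: the loss is small.} Couple $P\sim\mu$ and $P'\sim\nu_j$ optimally. For a shift $v$ in $x$, put $e(v)=r-D_j(P+v)+D_j(P'+v)\ge0$. Write the second differences of $D_j$ as integrals of $\nabla D_j$, and use \eqref{eq:shift} and the smoothness of $\mu$. This gives
\[
\E e(v)\le\E[e(v)+e(-v)]\lesssim\varepsilon'+|v|\sqrt{(|v|+\eta)/\beta}.
\]
Since $a_j(P')-a_j(P)=s^{-1}\E_\xi[\xi\,e(s\xi)]$, we obtain
\begin{equation}\label{eq:transfer}
\E|a_j(P)-a_j(P')|=\omega .
\end{equation}
Hence $\mu(|a_j|^2)=\alpha_j^2+\omega$, and \eqref{eq:energy} gives $\av{\alpha_j^2}\lesssim\beta^2+\omega$.

We apply Lemma~\ref{lem:key} to $d=H_sD_j$. This critic is $\omega$-optimal, and $\mu(|d-\bar d|)\lesssim\alpha_j+\omega$ by Assumption~\ref{ass:P}(a). If $e$ denotes its slack and $r>0$, then $d(P+v)-d(P)\le e-v\cdot U^x+|v|^2/2r$. Consequently,
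\[
\E[(r\wedge1)(v\cdot U^x)_+]\le\omega+|v|^2+\E|d(P+v)-d(P)|\lesssim\omega+|v|^2+|v|(\alpha_j+\omega).
\]
Average over $v=t\xi$, with $t$ a small power of $\rho$, to get $\E[(r\wedge1)|U^x|]\lesssim\alpha_j+\omega$. The lemma yields $\av{W_j}\lesssim\beta^{1/5}+\omega$.

\emph{Step 3: the drift is the posterior score.} Suppose that the $x$ derivatives of $\varphi$ of orders one to three are bounded by $\Lambda$. Taylor expansion of \eqref{eq:noisy}, the bound $\TV(\nu_{j+i},\nu_j)=\omega$ and \eqref{eq:shift} give
\begin{equation}\label{eq:weak}
\frac{\nu_{j+n}(\varphi)-\nu_j(\varphi)}h=\nu_k(a_j\cdot\nabla\varphi+\beta\Delta\varphi)+\Lambda\omega\qquad(k=j\text{ or }j+n).
\end{equation}
The choice $\varphi=V$ shows that $\av{\nu_j(a_j\cdot\nabla V)}=-\beta\av{\nu_j(\Delta V)}+\omega$. By \eqref{eq:transfer} and $|\nabla V(P)-\nabla V(P')|\lesssim r\wedge1$,
\[
|(\mu-\nu_j)(a_j\cdot\nabla V)|\lesssim\alpha_j\sqrt{W_j}+\omega .
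\]
The function $|\nabla V|^2-\Delta V$ is Lipschitz and has $\mu$-mean zero, so its $\nu_j$-mean is $\lesssim W_j$ in absolute value. Expanding the square and using \eqref{eq:energy}, we conclude that
\begin{equation}\label{eq:score}
\av{\nu_j(|a_j+\beta\nabla V|^2)}\lesssim\beta^2\av{W_j}+\beta\av{\alpha_j\sqrt{W_j}}+\omega\lesssim\beta^{2+1/10}+\omega .
\end{equation}

\emph{Step 4: total variation.} For $t\in(0,1)$, let
\[
\tilde\nu_k=H_t\nu_k,\quad \psi_k=\log\frac{d\tilde\nu_k}{d\mu},\quad \mathcal H_k=\tilde\nu_k(\psi_k),\quad I_k=\tilde\nu_k(|\nabla\psi_k|^2).
\]
The periodic Gaussian kernel has logarithmic gradient at most $R/t^2$. Hence $|\nabla\psi_k|\lesssim t^{-2}$ and $0\le\mathcal H_k\lesssim t^{-2}$, and $\varphi=H_t\psi_k$ is admissible in \eqref{eq:weak} with $\Lambda\lesssim t^{-4}$. For $k=j+n$, convexity of relative entropy gives $\mathcal H_k-\mathcal H_j\le(\nu_k-\nu_j)(\varphi)$. We have $\tilde\nu_k(\Delta\psi_k-\nabla V\cdot\nabla\psi_k)=-I_k$, and $\nabla V$ is Lipschitz, so
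\[
\nu_k(\Delta\varphi-\nabla V\cdot\nabla\varphi)+I_k\lesssim t\sqrt{I_k},\qquad \nu_k(|\nabla\varphi|^2)\le I_k .
\]
Average \eqref{eq:weak} and use \eqref{eq:score} with Young's inequality. This gives $\av{I_{j+n}}\lesssim\beta^{1/10}+t^2+t^{-4}\omega$. For $t$ a small enough power of $\rho$, the last two terms are $\omega$. The Poincar\'e inequality for $e^{\psi_k/2}$ gives $\TV(\tilde\nu_k,\mu)^2\le C_PI_k/4$. Finally, $\TV(\tilde\nu_k,\nu_k)=\omega$ by \eqref{eq:shift}.
\end{proof}

Thus a prescribed mean accuracy is reached after a number of steps polynomial in $A$ and the inverse accuracy. In the limit of small steps the noise causes no bias, and convergence holds at each measurement.

\begin{theorem}[Every measurement]\label{thm:every}
Let Assumption~\ref{ass:smooth} hold, and fix $\beta>0$ such that $\beta V$ is 1-Lipschitz in $(x,y)$. Run \eqref{eq:noisy} from any generator, with steps $\eta_k\to0$ satisfying $\sum\eta_k=\infty$ and critic errors $\varepsilon_k\to0$. Then $\TV((\nu_k)_y,\mu_y)\to0$ for every $y\in\R^{N_Y}$.
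\end{theorem}

\begin{proof}
We use standard facts about
\begin{equation}\label{eq:FP}
\partial_tu+\nabla\cdot(ub)=\beta\Delta u
\end{equation}
on the torus, for a measurable drift with $|b|\le1$. Solutions that are continuous in $L^1$ are determined by their initial data, by Duhamel's formula. The fundamental solution at time lag one is bounded above and below by positive constants \cite{aronson}. Doeblin's argument therefore shows that at most one solution by probability densities exists for all $t\in\R$. It is bounded above and below and lies in $L^2_{\rm loc}(\R;H^1)$, with bounds independent of $b$.

Take any sequence of indices tending to infinity. Interpolate the laws and critics as step functions of time, translate each chosen index to time zero, and normalize the critics to vanish at the origin. By a diagonal argument, along a subsequence the critics converge weak-$*$ in $t$, at every $(x,y)$, to a family of critics $d_t$. For every $y$, their $x$ gradients then converge weak-$*$ in $(t,x)$.

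The estimates \eqref{eq:pinsker} and \eqref{eq:shift} hold for each fixed $y$ and for variable steps. They make the conditional densities relatively compact in $L^1(\Omega)$, locally uniformly in $t$. Every limit solves \eqref{eq:FP} on $\R$ with $b=\nabla d_t(\cdot,y)$. By uniqueness, the densities converge to this solution $u_t(\cdot,y)$ for every $y$, along the same subsequence. Let $\nu^t=u_t\,dx\,p(dy)$. Passing to the limit in the near optimality of the critics shows that $d_t$ is optimal for $\nu^t$ for almost every $t$.

We now use the free energy argument of \cite{chizat,nitanda}. Put
\[
F(t)=W(\nu^t)+\beta\,\nu^t(\log u_t)+\beta\,\mu(V).
\]
This function is bounded and locally absolutely continuous. For almost every $t$, the function $t'\mapsto W(\nu^{t'})-(\mu-\nu^{t'})(d_t)$ is differentiable and minimal at $t'=t$. Together with the chain rule for the entropy, this gives
\[
F'(t)=-\nu^t\big(|\nabla d_t-\beta\nabla\log u_t|^2\big).
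\]
Let $\chi_t$ have marginal $p$ and conditional densities proportional to $e^{d_t/\beta}$. Then $F=\beta\KL(\nu^t|\chi_t)-\beta\KL(\mu|\chi_t)$. The conditionals of $\chi_t$ are uniformly bounded perturbations of the uniform law, so they share a logarithmic Sobolev constant \cite{holley}. Hence $F'\le-c_0F$ for some $c_0>0$. Since $F$ is bounded on $\R$, it follows that $F\le0$. On the other hand, $\beta V$ is a critic, so
\[
F=W(\nu^t)+(\mu-\nu^t)(\beta V)+\beta\KL(\nu^t|\mu)\ge\beta\KL(\nu^t|\mu).
\]
Therefore $\nu^t=\mu$, $F'=0$, and $\nabla(d_t+\beta V)=0$ almost everywhere.

The function $d_t+\beta V$ is continuous in $y$. It is thus independent of $x$ for \emph{every} $y$, and uniqueness in \eqref{eq:FP} gives $u_t(\cdot,y)=e^{-V(\cdot,y)}$ for every $y$. Taking $t=0$ proves convergence along a subsequence of an arbitrary sequence, and hence the theorem.
\end{proof}

\subsection{Comparison with the Partial-GP approach and with \cite{ray}}\label{sec:compare}

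The last paragraph of this proof uses the Lipschitz bound in $y$, and Theorem~\ref{thm:every} is false without it. Indeed, fix $\hat y$. At step $k$, take a nearly optimal Partial-GP critic, and subtract a function of $y$ so that it is bounded by $R$. Multiply it by a smooth cutoff in $y$ that vanishes at $\hat y$ and equals one outside a set of probability $1/k$. It remains 1-Lipschitz in $x$, and its objective changes by at most $2R/k$. At $\hat y$ the update \eqref{eq:noisy} then has no drift, so the generator tends to the uniform law whatever the posterior is.

Theorem~\ref{thm:every} thus confirms, for noisy training, the advantage of Full-GP anticipated in \cite{ray}. This advantage cannot be deduced from a vanishing loss alone. Let $X=\cos\Theta$, with $\Theta$ uniform on $[0,2\pi]$ and independent of $Y\sim\mathcal N(0,1)$, and take $g_n(z,y)=\cos(ny)$. The joint laws converge in $W_1$ by the Riemann--Lebesgue lemma, yet every generated conditional is a point mass. The proof of Theorem 4.1 in \cite{ray} chooses a smoothing width independently of the generator, and the boundedness assumed there does not justify this choice.

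\section{Illustrative examples}

Take $N_X=N_Y=1$ and $\Omega=[-1,1]$, and consider two linear problems.
\begin{enumerate}
\item[(i)] \emph{Two modes.} Let $X=\pm1$ with equal probability and $S=\tau X$. Here $B/\tau=2$, but Assumption~\ref{ass:P} fails.
\item[(ii)] \emph{Log-concave posteriors.} Let $b=1/100$, let $X$ have density proportional to $\exp(b^2x^2/2\tau^2)$, and let $S=bX$. The posterior density is proportional to $\exp(bxy/\tau^2)$, so Assumption~\ref{ass:P}(a) holds with $C_P\le1$. Here $Q=\exp(16b^2/\tau^2)$.
\end{enumerate}

\begin{theorem}[Exponential traps]\label{thm:trap}
In either example, run proximal training with $\varepsilon=0$ and $\eta\le1/2$, starting from $(\nu_0)_y=\mu_{-y}$. There is an absolute constant $c>0$ such that, for all sufficiently small $\tau$,
\[
\err_\sigma(\nu_K)\ge1/4\qquad\text{whenever } T\le e^{c/\tau^2}\text{ and }0\le\sigma\le\tau/10 .
\]
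\end{theorem}

\begin{proof}
Let $E=\{|x|\ge0.9,\ |y|\le0.1\}$ and $\zeta=\mu(E^c)$. In both examples $\zeta\le e^{-2c/\tau^2}$ for some $c>0$ and all small $\tau$. By symmetry, $(G_0,Y)$ has the law of $(X,-Y)$. Thus $\nu_0(E^c)=\zeta$ and $W_0\le2\E|Y|$. Write $G_{k+1}-G_k=\eta a_k$. Comparison with the zero update gives $\sum_k\eta\,\E a_k^2\le2W_0$.

Suppose that $|G_{k+1}|\le1/2$ and $|Y|\le0.1$, and that the partner of $(G_{k+1},Y)$ in Lemma~\ref{lem:prox} lies in $E$. The two points differ by at least $0.4$ in $x$ and at most $0.2$ in $y$. By \eqref{eq:velocity}, $|a_k|\ge1/2$. Therefore
\[
\sum_{k<K}\E\big[\eta|a_k|;\ |G_{k+1}|\le\tfrac12,\ |Y|\le0.1\big]\le\sum_{k<K}\eta(2\E a_k^2+\zeta)\le4W_0+T\zeta .
\]
Each step has length at most $1/2$. A trajectory that starts in $E$ and reaches or crosses zero must therefore cover a distance of at least $1/2$ in steps counted on the left. Hence
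\[
\Prob(G_0G_K\le0)\le8W_0+2T\zeta+\zeta\le16\,\E|Y|+o(1)
\]
as $\tau\to0$. It follows that $\E[G_K\sgn Y]\le\Prob(XY<0)+16\,\E|Y|+o(1)$.

Evaluating the generator at $Y+\sigma\xi$ changes this expectation by at most $2\sigma/\tau$. Indeed, exchanging $Y$ and $Y+\sigma\xi$ as in Lemma~\ref{lem:eval} costs at most $\sigma/\tau$, and their signs differ with probability at most $\sigma/2\tau$. Testing with $x\sgn y$ gives
\[
\err_\sigma(\nu_K)\ge\E[X\sgn Y]-\Prob(XY<0)-16\,\E|Y|-0.2-o(1).
\]
The right side is at least $0.68-0.16-0.2-o(1)$ in (i), and equals $1-0.16-0.2-o(1)$ in (ii).
\end{proof}

Example (i) shows that Assumption~\ref{ass:P} cannot be removed from Theorem~\ref{thm:main}. In example (ii), Theorems~\ref{thm:main} and~\ref{thm:trap} together show that the worst-case time to reach mean error below $1/4$, with $\sigma\le\tau/10$, is $\exp(\Theta(\tau^{-2}))$. By Theorem~\ref{thm:magnify}, magnifying the measurement by a large multiple of $1/\tau$ brings the average error below $1/4$ in a time independent of $\tau$, in both examples.

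\section{Conclusions and Outlook}

For bounded inverse problems with Gaussian noise, a Poincar\'e inequality prevents the Full-GP critic from hiding its gradient in the measurement variable. This gives global convergence of proximal training in function space, which earlier analyses had to assume. The scale of the measurement matters: in our examples it decides between exponential and constant training time. For smooth posteriors on a torus, noisy training converges at every measurement, and this property separates Full-GP from Partial-GP.

Our bounds count generator updates. They do not include the cost of solving a proximal step or fitting a critic, the number of samples this requires, or the effect of a fixed network architecture. The exponents have not been optimized. We also leave open whether training without added noise recovers the conditionals when $\sigma=0$.

\begin{thebibliography}{99}\small
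\bibitem{acciaio} B. Acciaio, S. Hou, G. Pammer, Estimating causal distances with non-causal ones, arXiv:2506.22421.
\bibitem{adler} J. Adler, O. \"Oktem, Deep Bayesian inversion, arXiv:1811.05910.
\bibitem{altekruger} F. Altekr\"uger, P. Hagemann, G. Steidl, Conditional generative models are provably robust: pointwise guarantees for Bayesian inverse problems, arXiv:2303.15845.
\bibitem{wgan} M. Arjovsky, S. Chintala, L. Bottou, Wasserstein GAN, arXiv:1701.07875.
\bibitem{aronson} D. G. Aronson, Non-negative solutions of linear parabolic equations, Ann. Scuola Norm. Sup. Pisa 22 (1968) 607--694.
\bibitem{blanchet} J. Blanchet, M. Larsson, J. Park, J. Wiesel, Bounding adapted Wasserstein metrics, arXiv:2407.21492.
\bibitem{boufadene} S. Boufad\`ene, F.-X. Vialard, On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy, arXiv:2312.00800.
\bibitem{carlier} G. Carlier, A. Galichon, F. Santambrogio, From Knothe's transport to Brenier's map and a continuation method for optimal transport, SIAM J. Math. Anal. 41 (2010) 2554--2576.
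\bibitem{chemseddine} J. Chemseddine, P. Hagemann, G. Steidl, C. Wald, Conditional Wasserstein distances with applications in Bayesian OT flow matching, arXiv:2403.18705.
\bibitem{chizat} L. Chizat, Mean-field Langevin dynamics: exponential convergence and annealing, Trans. Mach. Learn. Res. (2022).
\bibitem{ccc} L. Chizat, M. Colombo, R. Colombo, X. Fern\'andez-Real, Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies, arXiv:2603.01977.
\bibitem{du} C. Du, T. Li, T. Pang, S. Yan, M. Lin, Nonparametric generative modeling with conditional sliced-Wasserstein flows, ICML (2023).
\bibitem{ferone} V. Ferone, C. Nitsch, C. Trombetti, A remark on optimal weighted Poincar\'e inequalities for convex domains, Rend. Lincei Mat. Appl. 23 (2012) 467--475.
\bibitem{gp} I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin, A. Courville, Improved training of Wasserstein GANs, NeurIPS (2017).
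\bibitem{hagemann} P. Hagemann, J. Hertrich, F. Altekr\"uger, R. Beinert, J. Chemseddine, G. Steidl, Posterior sampling based on gradient flows of the MMD with negative distance kernel, ICLR (2024), arXiv:2310.03054.
\bibitem{holley} R. Holley, D. Stroock, Logarithmic Sobolev inequalities and stochastic Ising models, J. Stat. Phys. 46 (1987) 1159--1194.
\bibitem{jko} R. Jordan, D. Kinderlehrer, F. Otto, The variational formulation of the Fokker--Planck equation, SIAM J. Math. Anal. 29 (1998) 1--17.
\bibitem{martino} M. Martino, B. Hosseini, A. Sagiv, A. Taghvaei, On the error analysis of triangular transport maps for conditional generation via MMD-based objectives, arXiv:2610.33610.
\bibitem{mms} D. Matthes, R. J. McCann, G. Savar\'e, A family of nonlinear fourth order equations of gradient flow type, Comm. Partial Differential Equations 34 (2009) 1352--1397.
\bibitem{ttc} T. Milne, \'E. Bilocq, A. Nachman, Trust the critics: generatorless and multipurpose WGANs with initial convergence guarantees, arXiv:2111.15099.
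\bibitem{nitanda} A. Nitanda, D. Wu, T. Suzuki, Convex analysis of the mean field Langevin dynamics, AISTATS (2022).
\bibitem{ray} D. Ray, J. Murgoitio-Esandi, A. Dasgupta, A. A. Oberai, Solution of physics-based inverse problems using conditional generative adversarial networks with full gradient penalty, arXiv:2306.04895.
\bibitem{villani} C. Villani, Optimal Transport: Old and New, Springer, 2009.
\end{thebibliography}

\end{document}
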